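# Tight Dimension-Free Generalization Bounds for Autoencoders with Optimal Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The margin bound of Epstein and Meir charges for every layer of an autoencoder and grows with the input dimension. We ask how much of the generalization gap remains if each input receives its best code under the learned decoder. For ReLU decoders of fixed depth, under mild size conditions, the worst-case gap on $m$ samples is $\min\{1,\sqrt{W\min\{k,p\}/m}\}$ up to logarithmic factors. Here $k$ is the bottleneck dimension, $p$ is the logarithm of the norm-to-margin ratio, and $W$ counts the decoder's weights as if it had only $k$ outputs. Neither the encoder nor the input dimension appears, even when the weights are unbounded. For affine decoders, the required sample size rises from $k^2$ to $k^3$ as the margin shrinks. The cubic lower bound already holds for decoders with $O(k^2\log k)$ parameters.

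## 1 Introduction

An autoencoder maps an input $x\in\{0,1\}^M$ to a code $enc(x)$ with $k\ll M$ real coordinates, and then to a reconstruction $dec(enc(x))$. Epstein and Meir (2019) score it by the fraction of entries that it fails to recover with margin $\gamma$. They bound the generalization gap of this loss by treating the autoencoder as a generic feedforward network. The bound involves the norms of all layers and the largest width, which is at least $M$. They remark that the narrowing of the layers should allow something tighter.

We ask which parts of an autoencoder really have to be paid for with samples. Two features of their setting suggest the question. First, the input is its own label, so a decoder determines the best code for a new input without further data. Second, the loss is an average over entries, so a few random entries might stand in for the whole output layer.

We show that, once inputs are given their best codes, the worst-case gap at fixed depth is
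$$
\widetilde\Theta\left(\min\left\{1,\sqrt{\frac{W\min\{k,p\}}{m}}\right\}\right),
$$
where $W$ and $p$ are defined in Section 4. The encoder costs nothing, and the output layer counts as if it had $k$ units. Each remaining weight, however, costs $\min\{k,p\}$ samples. In ordinary networks of fixed depth, a weight costs only logarithmically many samples, however small the margin.

Section 2 discusses earlier results, and Section 3 fixes notation and recalls the tools we need. Section 4 proves the upper bound and Section 5 the lower bound. We close with the questions left open.

Our contributions are these. *(i)* We bound the gap, for the margin loss and the squared loss, independently of the input dimension, the encoder and all weight norms. *(ii)* We show that a margin replaces one factor of $k$ by $p$. *(iii)* We prove matching lower bounds for the margin loss at every fixed depth, including a cubic lower bound for decoders with no hidden layer.

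## 2 Related Work

Epstein and Meir (2019) build on the norm-based bounds of Bartlett et al. (2017) and Neyshabur et al. (2018). Later bounds for variational autoencoders either charge for both networks (Chérief-Abdellatif et al., 2022) or keep the decoder fixed (Mbacke et al., 2023). Futami and Fujisawa (2025) prove bounds for vector-quantized autoencoders that depend on the encoder and a finite codebook, but not on the decoder. We remove the encoder instead, and allow continuous codes.

The closest earlier result is due to Maurer and Pontil (2010), who also minimize over codes. For linear decoders of bounded norm and the squared Euclidean loss, they obtain a dimension-free gap of order $\sqrt{k^2/m}$, up to a logarithm. Their bound grows with the norm, and its proof relies on Hilbert space geometry. Bucarelli et al. (2023) combine Euclidean dimension reduction with chaining to treat subspace clustering. Parameter-counting bounds for dictionary learning involve all $Mk$ entries of the decoder (Vainsencher et al., 2011; Gribonval et al., 2015). Srebro et al. (2004) consider the entrywise sign loss of low-rank matrices, but they predict missing entries of a fixed matrix, whereas we reconstruct new inputs.

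Several of our ingredients are classical. Estimating an optimum from randomly chosen coordinates is familiar from dense constraint satisfaction (Alon et al., 2003). Bounding a packing through one random restriction goes back to Dudley (1978). Our counting follows Goldberg and Jerrum (1995) and the layerwise method of Bartlett et al. (1998, 2019).

A cubic exponent appears in the number of combinatorial types of $O(k)$ hyperplanes in $\mathbb R^k$ (Goodman and Pollack, 1986; Alon, 1986). It is also known that a minimum over a set can multiply a VC dimension by the logarithm of the set's size (Sabato and Tishby, 2012). Neither fact gives our lower bound, because an averaged loss barely notices a few violated inequalities. To obtain a robust construction we combine expander codes (Sipser and Spielman, 1996) with an idea from Merlin–Arthur communication: a prover supplies a block of data, which is checked against a stored fingerprint (Chakrabarti et al., 2009).

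## 3 Background

### 3.1 The Margin Reconstruction Loss

Let $x_1,\dots,x_m$ be independent samples from a distribution $\mathcal D$ on $\{0,1\}^M$. An encoder is any map into the code space $\mathcal Z=[-1,1]^k$. A decoder of depth $d$ computes
$$
y(z)=A_d\,\phi(A_{d-1}\cdots\phi(A_1z))\in\mathbb R^M,\qquad dec(z)=\operatorname{clip}\big(\tfrac12+y(z)\big).
$$
The maps $A_l$ are affine, $\phi$ is the ReLU, and $\operatorname{clip}$ truncates each entry to $[0,1]$. The hidden widths are $h_1,\dots,h_{d-1}$, and $h_0=k$. A decoder with $d=1$ is called affine.

Write $y^x_j(z)=(2x[j]-1)\,y_j(z)$, so that $|x[j]-dec(z)[j]|=\operatorname{clip}(\frac12-y^x_j(z))$. For $0<\gamma<\frac12$, the loss of Epstein and Meir is
$$
l_\gamma(x,dec(z))=\frac1M\sum_{j=1}^M\mathbf 1\Big(|x[j]-dec(z)[j]|>\tfrac12-\gamma\Big)=\frac1M\sum_{j=1}^M\mathbf 1\big(y^x_j(z)<\gamma\big).
$$
Its sample average for an autoencoder is denoted by $\hat L_\gamma(dec\circ enc)$. Throughout, $0<\gamma_1<\gamma_2<\frac12$, and $C$ is an absolute constant that may change between occurrences.

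### 3.2 Sign Vectors and Uniform Deviations

Signs take values in $\{-,0,+\}$.

**Proposition 1** (Warren, 1968; Goldberg and Jerrum, 1995; Björner et al., 1999)

(a) $R$ affine functions on $\mathbb R^k$ attain at most $(2R+1)^k$ sign vectors.

(b) $R$ polynomials of degree at most $D\ge1$ in $Q$ real variables attain at most $(8eDR)^Q$ sign vectors.

(c) If a real matrix $A$ has full column rank, the signs of its maximal minors determine the set of sign vectors of $Av$, as $v$ ranges over all vectors.

**Proposition 2** (see Boucheron et al., 2013) Let $\mathcal G$ be a class of $[0,1]$-valued functions. Let $Z$ be the supremum over $\mathcal G$ of the absolute difference between the expectation and the average on $m$ independent samples.

(a) If $\mathcal G$ has at most $\Pi$ restrictions to any $m$ points, then $\mathbb EZ\le C\sqrt{\ln(2\Pi)/m}$. For indicators of VC dimension $D\ge1$, $\mathbb EZ\le C\sqrt{D/m}$.

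(b) Suppose that, in every empirical $L_2$ norm, at most $P(\epsilon)$ members of $\mathcal G$ can be pairwise more than $\epsilon$ apart. Then
$$
\mathbb EZ\le\frac C{\sqrt m}\Big(1+\int_{m^{-1/2}}^1\sqrt{\ln P(\epsilon)}\,d\epsilon\Big).
$$

(c) $\operatorname{Var}Z\le1/m$, and $Z\le\mathbb EZ+\sqrt{\ln(1/\delta)/(2m)}$ with probability at least $1-\delta$.

## 4 Generalization Bounds for Decoders

We first define the loss under optimal codes and the two quantities that govern its generalization.

**Definition 3** The *decoder loss* is $l^*_\gamma(dec,x)=\min_{z\in\mathcal Z}l_\gamma(x,dec(z))$. Its expectation and sample average are $L^*_\gamma(dec)$ and $\hat L^*_\gamma(dec)$.

Thus $L^*_\gamma(dec)$ is the expected loss after *re-encoding*, that is, after replacing the trained encoder by one that returns a minimizing code. Every encoder satisfies $\hat L^*_\gamma(dec)\le\hat L_\gamma(dec\circ enc)$.

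The *norm* of an affine function is the sum of the absolute values of its coefficients, including the constant term. For $\Lambda\in[1,\infty]$, let $\mathcal F_\Lambda$ be the class of decoders of the given architecture whose units all have norm at most $\Lambda$. Define
$$
W=\sum_{l=1}^{d-1}h_{l-1}h_l+h_{d-1}k,\qquad p=\log_2\frac{\Lambda^d}{\gamma_2-\gamma_1},\qquad\lambda=\ln(3Wm).
$$
For affine decoders $W=k^2$. When $\Lambda=\infty$, confining codes to a cube is no restriction, since they can be rescaled.

**Theorem 4** For every $M$ and $\mathcal D$, with probability at least $1-\delta$, all decoders in $\mathcal F_\Lambda$ and all encoders satisfy
$$
L^*_{\gamma_1}(dec)\le\hat L_{\gamma_2}(dec\circ enc)+C\lambda^2\sqrt{\frac{dW\min\{d^2k,\,p\}}m}+\sqrt{\frac{\ln(1/\delta)}{2m}}.
$$

The proof, in Section 4.1, also covers the squared error.

**Corollary 5** With probability at least $1-\delta$, all decoders in $\mathcal F_\infty$ and all encoders satisfy
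$$
\frac1M\,\mathbb E\min_{z\in\mathcal Z}\|x-dec(z)\|_2^2\le\frac1{mM}\sum_{i=1}^m\|x_i-dec(enc(x_i))\|_2^2+C\lambda^2\sqrt{\frac{d^3kW}m}+\sqrt{\frac{\ln(1/\delta)}{2m}}.
$$

In their semi-supervised analysis, Epstein and Meir bound the separation of encoded clusters. The only properties of the network they use are its expected $L_2$ error and the decoder's Lipschitz constant. Corollary 5 and Jensen's inequality control the former for the re-encoded autoencoder.

**Remark 6** Re-encoding cannot be omitted, even for $k=d=1$. Let $M=2n$. Let the first $n$ entries of $x$ all equal a fair bit $o$, and let the remaining entries form an independent uniform vector $\xi\in\{0,1\}^n$. Take $y_j(z)=z$ on the first half and $y_j(z)=0$ on the second.

For $m\le n/2$, the sampled vectors $\xi_i$ are linearly independent with probability at least $1-2^{-n/2}$. Some linear function of $\xi$ then equals $2o-1$ on the sample. Use it, truncated to $[-1,1]$, as the encoder. The training loss is $1/2$, while the expected loss is at least $3/4$.

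### 4.1 Proof of Theorem 4

We prove a statement about general monotone losses. For a real random variable $\tau$, let
$$
\psi(t)=\mathbb P(t<\tau),\qquad l^*_\psi(dec,x)=\inf_{z\in\mathcal Z}\frac1M\sum_j\psi\big(y^x_j(z)\big),
$$
with expectation $L^*_\psi$ and sample average $\hat L^*_\psi$.

**Theorem 7** (Detailed version of Theorem 4) With $\kappa=d^2k$,
$$
\mathbb E\sup_{dec\in\mathcal F_\Lambda}\big|L^*_\psi(dec)-\hat L^*_\psi(dec)\big|\le C\lambda^2\sqrt{dW\kappa/m}.
$$
If $\psi$ is $K$-Lipschitz with $K\ge2$, the same bound holds with $\kappa=\log_2(K\Lambda^d)$.

For $\tau$ uniform on $[\gamma_1,\gamma_2]$, we have $\mathbf 1(t<\gamma_1)\le\psi(t)\le\mathbf 1(t<\gamma_2)$ and $K=1/(\gamma_2-\gamma_1)$. Together with Proposition 2(c), this gives Theorem 4. For $\tau=\frac12-\sqrt\upsilon$ with $\upsilon$ uniform on $[0,1]$, we have $\psi(t)=\operatorname{clip}(\frac12-t)^2$. This gives Corollary 5.

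To prove Theorem 7, we count the behaviors of a decoder on a few entries (Lemma 8). We then show that a few random entries approximate its loss (Lemma 9). Combining these facts bounds the packing numbers.

A *probe* is a list $J=((j_1,\tau_1),\dots,(j_s,\tau_s))$ of entries and thresholds. Put
$$
V=3W+2s,\qquad Q=2W(1+s/k).
$$
The hidden layers and the probed output units together have at most $Q$ parameters. The *pattern* of a code lists the signs of all hidden pre-activations and of the $2s$ numbers $y_{j_a}(z)\pm\tau_a$. We regard these last numbers as layer $d$. Each layer has at most $V$ entries, and $d$ and $2k+1$ are at most $V$.

**Lemma 8** (Counting) Fix a probe. Each decoder has at most $(2V+1)^{kd}$ patterns. As the decoder ranges over $\mathcal F_\infty$, its set of patterns takes at most $\exp(CQkd^2\ln V)$ values.

*Proof.* Let $\Sigma_l$ be the set of patterns truncated to the first $l$ layers. For $\pi\in\Sigma_{l-1}$, replace each ReLU in the first $l-1$ layers by the identity or by zero, as $\pi$ prescribes. By induction over the layers, a code has truncated pattern $\pi$ in the modified network exactly when it does in the original one. On such codes the two networks also agree at layer $l$.

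The entries of the first $l$ layers of the modified network are affine in $z$. By Proposition 1(a), $\pi$ therefore has at most $(2V+1)^k$ extensions. This proves the first claim.

Now form the matrix whose rows are the coefficients of these affine functions and of the functions $1$ and $1\pm z_i$. It has at most $(d+1)V$ rows and full column rank $k+1$. Its entries are polynomials of degree at most $d$ in the parameters. The extensions of $\pi$ can be read from the sign vectors of this matrix that agree with $\pi$, are positive on the row $1$, and are nonnegative on the rows $1\pm z_i$. By Proposition 1(c), they are determined by the signs of the maximal minors.

Hence, given $\Sigma_{l-1}$, the set $\Sigma_l$ is determined by the signs of at most $(2V+1)^{kd}((d+1)V)^{k+1}$ fixed polynomials of degree at most $d(k+1)$. Proposition 1(b) leaves at most $\exp(CQkd\ln V)$ possibilities. Multiplying over the $d$ layers proves the second claim. ∎

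Define two probed losses,
$$
l^J(x)=\min_z\frac1s\sum_{a=1}^s\mathbf 1\big(y^x_{j_a}(z)<\tau_a\big),\qquad\bar l^J(x)=\inf_z\frac1s\sum_{a=1}^s\psi\big(y^x_{j_a}(z)\big).
$$
In a *random probe*, the $j_a$ are uniform, the $\tau_a$ are distributed as $\tau$, and all are independent.

**Lemma 9** (Sampling entries) Fix a decoder and an input $x$. For a random probe, both $l^J(x)$ and $\bar l^J(x)$ estimate $l^*_\psi(dec,x)$ with mean squared error at most $Ckd\ln V/s$.

*Proof.* Consider the functions $(j,\tau)\mapsto\mathbf 1(y^x_j(z)<\tau)$, indexed by $z$. Their expectations are $M^{-1}\sum_j\psi(y^x_j(z))$. Their values on a probe are determined by the pattern of $z$. By Lemma 8 and Proposition 2(a,c), their largest deviation $Z$ satisfies $\mathbb EZ^2\le Ckd\ln V/s$.

The error of $l^J(x)$ is at most $Z$. The error of $\bar l^J(x)$ is at most $\mathbb E[Z\mid j_1,\dots,j_s]$, whose second moment is at most $\mathbb EZ^2$. ∎

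*Proof of Theorem 7.* Fix the sample, let $\|\cdot\|$ be its empirical $L_2$ norm, and let $m^{-1/2}\le\epsilon\le1$. Take $s=\lceil C'kd\lambda/\epsilon^2\rceil$. Since $\ln V\le C\lambda+\ln C'$, a large absolute constant $C'$ makes the error in Lemma 9 at most $\epsilon^2/32$. With this choice, $Q\le CdW\lambda/\epsilon^2$.

Suppose that $P$ decoders have losses $l^*_\psi$ that are pairwise more than $\epsilon$ apart. By Markov's inequality, each satisfies $\|l^J-l^*_\psi\|\le\epsilon/4$ with probability at least $1/2$. Some single probe therefore works for at least $P/2$ of them. Using one probe avoids a union bound over entries, and with it any dependence on $M$.

The functions $l^J$ of these decoders are distinct, so their sets of patterns are distinct. Lemma 8 gives $\ln P\le CQkd^2\lambda$.

Now let $\psi$ be $K$-Lipschitz and $\Lambda<\infty$. The same argument gives a probe and at least $P/2$ decoders whose functions $\bar l^J$ are pairwise more than $\epsilon/2$ apart. Round the parameters of every hidden or probed unit to a $\rho\Lambda$-net of the $\ell_1$ ball of radius $\Lambda$. There are at most $(3/\rho)^Q$ outcomes.

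Values at layer $l$ are bounded by $\Lambda^l$, so the rounding errors satisfy $e_l\le\Lambda e_{l-1}+\rho\Lambda^l$. Hence $e_d\le d\rho\Lambda^d$. For $\rho=\epsilon/(4dK\Lambda^d)$, rounding changes $\bar l^J$ by at most $\epsilon/4$. Our decoders then have distinct roundings, and $\ln P\le CQ\lambda\log_2(K\Lambda^d)$.

In both cases $\ln P\le CdW\kappa\lambda^2/\epsilon^2$, and Proposition 2(b) gives the theorem. ∎

## 5 Autoencoders and Memorization

We now show that a decoder can store $\min\{k,p\}$ bits per weight, up to a constant, so that each bit is visible in the loss of one input.

**Theorem 10** For every $d\ge1$ there is a constant $C_d$ with the following property. Let all hidden layers have width $h\ge k$, with $h=k$ if $d=1$. Suppose that
$$
\Lambda\ge8,\qquad\min\{k,p\}\ge C_d\ln(2h),\qquad M\ge C_d\,k\ln(2h).
$$
Then there are an even number $N\ge W\min\{k,p\}/C_d$ of inputs $x^{(1)},\dots,x^{(N)}$, numbers $l_0\ge0$ and $\Gamma\ge1/(C_d\ln(2h))$, and decoders $dec_\sigma\in\mathcal F_\Lambda$, such that
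$$
l^*_\gamma\big(dec_\sigma,x^{(i)}\big)=l_0+\Gamma\sigma_i
$$
for all $\sigma\in\{0,1\}^N$, all $i$ and all $\gamma\in[\gamma_1,\gamma_2]$. If $d\ge2$, then $l_0=0$.

We derive the consequences first. Define the worst-case gap
$$
\Delta(m)=\sup_{\mathcal D}\ \mathbb E\sup_{dec\in\mathcal F_\Lambda}\big[L^*_{\gamma_1}(dec)-\hat L^*_{\gamma_2}(dec)\big].
$$

**Corollary 11** Under the hypotheses of Theorem 10, and after enlarging $C_d$, for every $m\ge1$,
$$
\frac1{C_d\ln(2h)}\ \le\ \frac{\Delta(m)}{\min\big\{1,\sqrt{W\min\{k,p\}/m}\big\}}\ \le\ C_d\ln^2(3Wm).
$$

*Proof.* The upper bound follows from Theorem 7. For the lower bound, let $\mathcal D$ be uniform on the $N$ inputs and group them in pairs. In each pair, set $\sigma_i=1$ on the member sampled less often and $\sigma_i=0$ on the other, breaking ties arbitrarily.

The gap of $dec_\sigma$ is $\frac\Gamma{2m}\sum|S|$, where the sum is over pairs and $S$ is the difference of the two counts. With $\theta=2m/N$, we have $\mathbb ES^2=\theta$ and $\mathbb ES^4\le\theta+3\theta^2$. Hölder's inequality gives $\mathbb E|S|\ge\theta/\sqrt{1+3\theta}$. Hence $\Delta(m)\ge\Gamma/(2\sqrt{1+6m/N})$. ∎

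For affine decoders the rate is therefore $\sqrt{k^2\min\{k,p\}/m}$, up to logarithms. With unbounded weights it is $\sqrt{k^3/m}$, already when $M$ is of order $k\log k$.

For $d\ge2$ the lower bound also applies to empirical risk minimization. Let $m\le N/2$ and let $\sigma$ mark the unseen inputs. Then $dec_\sigma$ has zero training loss and expected loss at least $\Gamma/2$, although $dec_{\mathbf 0}$ has zero expected loss.

### 5.1 Proof of Theorem 10

The decoder stores a table of real numbers, each a fingerprint of $r$ bits of $\sigma$. An input names one cell and one of its bits. To achieve low loss, the code must exhibit the contents of that cell, with the named bit equal to zero.

The difficulty is that a code can violate a few output units at negligible cost. An ordinary binary expansion will not do as a fingerprint, since one non-binary digit could imitate any value. Lemma 12 gives a fingerprint that tolerates this. Lemma 13 expresses the reading of a bit through a few constraints, which we then turn into output units.

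**Lemma 12** (Robust fingerprints) Let $r$ exceed an absolute constant, and put $n=4r$, $\beta=10^{-7}$ and $\varepsilon=2^{-24r}$. There exist

- a nonnegative integer matrix $H$ with $n$ columns, at most $n$ rows and column sums $4$;
- a vector $q\in\mathbb R^n_{\ge0}$ with $\|q\|_1=1$;
- words $c(\omega)\in\{0,1\}^n$, for $\omega\in\{0,1\}^r$, such that $c(\omega)$ begins with $\omega$ and $Hc(\omega)=Hc(\mathbf 0)$,

with the following property. Suppose that all but at most $\beta n$ coordinates of $c\in\mathbb R^n$ are within $\varepsilon$ of $\{0,1\}$, and that
$$
\|Hc-Hc(\mathbf 0)\|_\infty\le\varepsilon,\qquad|\langle q,c-c(\omega)\rangle|\le\varepsilon.
$$
Then $\|c-c(\omega)\|_\infty\le1/4$.

*Proof.* **The matrix.** Take $R=\lceil n/100\rceil$ rows. Let each column be the sum of four standard basis vectors, all chosen independently and uniformly. The probability that some set of $i$ columns, $1\le i\le\beta n$, meets at most $2i$ rows is at most
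$$
\sum_{1\le i\le\beta n}\binom ni\binom R{2i}\Big(\frac{2i}R\Big)^{4i}\le\sum_{1\le i\le\beta n}\Big(\frac{4e^3ni}{R^2}\Big)^i<1.
$$
Fix $H$ for which this event fails. For every nonempty set $S$ of at most $\beta n$ columns, some row then has total weight exactly $1$ on $S$. Apply this repeatedly to order $S$ as $i_1,i_2,\dots$ and to choose rows $H_1,H_2,\dots$, so that $H_t$ is $1$ at $i_t$ and $0$ at all later elements of $S$. Fix these choices for each $S$.

**The words.** By the inequality of arithmetic and geometric means, $H$ takes at most $(1+4n/R)^R\le2^{n/10}$ values on $\{0,1\}^n$. Some fiber thus has at least $2^{0.9n}>\sum_{i<n/4}\binom ni$ elements. By the Sauer–Shelah lemma, this fiber takes all $2^r$ values on some $r$ coordinates. Move these coordinates to the front, and choose the words from the fiber.

**The vector.** For $|S|\le\beta n$, take any values in $\{-1,0,1\}$ outside $S$. Extend them to an integer vector $w$ by solving $\langle H_t,w\rangle=0$ for $w_{i_t}$, for $t=1,2,\dots$ in turn. Fewer than $4^n$ vectors arise in this way.

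A uniform $q'\in\{1,\dots,4^n\}^n$ is orthogonal to a given nonzero vector with probability at most $4^{-n}$. So we can fix $q'$ that is orthogonal to none of the nonzero vectors $w$. Put $q=q'/\|q'\|_1$.

**The property.** Let $g=c-c(\omega)$, and let $S$ be the set of exceptional coordinates. Round $g$ to $\{-1,0,1\}$ outside $S$, and extend the result to $w$ as above. Let $E_t$ be the $\ell_1$ distance between $g$ and $w$ on $S^c\cup\{i_1,\dots,i_t\}$. Then $E_0\le n\varepsilon$.

Since $|\langle H_t,g\rangle|\le\varepsilon$ and the entries of $H$ are at most $4$, we have $E_t\le5E_{t-1}+\varepsilon$. Thus $\|g-w\|_1\le6^nn\varepsilon$. As $\varepsilon=64^{-n}$,
$$
|\langle q',w\rangle|\le n4^n\varepsilon+4^n6^nn\varepsilon<1.
$$
The left side is an integer, so it vanishes, and hence $w=0$. It follows that $\|g\|_\infty\le6^nn\varepsilon\le1/4$. ∎

We may assume $\Lambda<\infty$, since otherwise we can replace it by a finite value with $p\ge k$. Let $r$ be the largest power of two not exceeding $\min\{k/20,\,p/(48d)\}$. Let $\bar k$ and $\bar h$ be the largest powers of two not exceeding $k/16$ and $h/16$. Put
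$$
(n_1,n_2)=\begin{cases}(\bar k,\bar k)&d=1,\\(\bar k,\bar h)&d=2,\\(\bar h,\bar h)&d\ge3,\end{cases}\qquad N=n_1n_2r.
$$
For large $C_d$, Lemma 12 applies and $N\ge W\min\{k,p\}/C_d$.

Index $\sigma$ by *addresses* $i=(a,b,t)$. The three parts take $n_1$, $n_2$ and $r$ values, and we identify them with their binary digits. Write $\sigma_{ab}\in\{0,1\}^r$ for a block of $\sigma$. The stored table is
$$
U_{ab}=\langle q,c(\sigma_{ab})\rangle\in[0,1].
$$

We call the inputs of the output layer *features*. A *constraint* is a vector $F$ of at most $k$ affine functions of the features, whose norms sum to at most $h^3$. Each address declares some constraints *active*. Put $\zeta=\varepsilon/(2h^3)$.

**Lemma 13** (Reading one bit) For each $\sigma$ there are hidden layers with units of norm at most $8$, a block $c\in\mathbb R^n$ of code coordinates, and a list of $T\le6\log_2h+4$ constraints. Each constraint $F$ has a spare code coordinate $\xi_F$, on which no constraint depends. The coordinates of $c$ and the $\xi_F$ are affine functions of the features, of norm at most $2$. Neither $T$ nor the set of positions active at an address depends on $\sigma$. For each address $i=(a,b,t)$:

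(a) Some code with $c=c(\sigma_{ab})$ makes all active constraints vanish except the last, which equals $\sigma_i$. Its features lie in $[0,2]$ for any choice of the $\xi_F$ in $[0,1]$.

(b) Suppose that a code satisfies $\|F\|_\infty\le\zeta$ for all active $F$. If $d=1$, suppose also that all but at most $\beta n$ coordinates of $c$ are within $\varepsilon$ of $\{0,1\}$. Then $\sigma_i=0$.

*Proof.* If $d\ge2$, each code coordinate $z_j$ that we use is carried by the first-layer unit $\phi(1+z_j)=1+z_j$. Hidden values are nonnegative, so later layers can copy them.

**Selectors.** Let $v^{(0)}$ be a vector of $2^\nu$ affine functions of the features. To select the entry with a given index, introduce code coordinates $v^{(l)}\in\mathbb R^{2^{\nu-l}}$ for $1\le l\le\nu$. For $o\in\{0,1\}$, add the constraint
$$
v^{(l)}-\big(\text{half number }o\text{ of }v^{(l-1)}\big),
$$
which is active when digit $l$ of the index is $o$. This takes $2\nu$ constraints and fewer than $2^\nu$ coordinates. If the active constraints are at most $\zeta$ in sup norm, then $v^{(\nu)}$ is within $\nu\zeta$ of the selected entry. If $v^{(0)}$ has entries in $[0,1]$, they can be satisfied exactly by values in $[0,1]$.

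**Choosing the column.** We build a vector of features $e\in\mathbb R^{n_2}$ that should equal the standard basis vector $\mathbf e_b$.

For $d=1$, let $e$ consist of code coordinates. Add the always active constraint $\sum_{b'}e_{b'}-1$. For each digit $l$ and each $o$, add the constraint $(e_{b'}:b'_l\ne o)$, active when $b_l=o$.

For $d\ge2$, introduce code coordinates $\alpha_l$ with constraints $\alpha_l-o$, active when $b_l=o$. Define
$$
D(\alpha,b')=\sum_l\big[b'_l(1-\alpha_l)+(1-b'_l)\alpha_l\big],
$$
which is the Hamming distance when $\alpha$ is binary. Use the first-layer units $e_{b'}=\phi(1-D(\alpha,b'))$.

In both cases, exact satisfaction gives $e=\mathbf e_b$. Satisfaction within $\zeta$ gives $\|e-\mathbf e_b\|_1\le2n_2\zeta\log_2n_2$.

**Choosing the row.** For $d\le2$, let $u$ be the output of a selector applied to $Ue$ with index $a$. For $d\ge3$, hold the digits of $a$ in coordinates $\alpha'$, constrained as above, and let $u$ be the sum over $a'$ of the second-layer units
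$$
\phi\big((Ue)_{a'}-D(\alpha',a')\big).
$$
Since $U$ has entries in $[0,1]$, exact satisfaction gives $u=U_{ab}$ in every case. Satisfaction within $\zeta$ gives $|u-U_{ab}|\le h^3\zeta$.

**Opening the cell.** Add the always active constraints $Hc-Hc(\mathbf 0)$ and $u-\langle q,c\rangle$. If $d\ge2$, also add the first-layer units $\phi(2c_j-1)$ and the always active constraint with entries
$$
c_j-\phi(2c_j-1)=\min\{c_j,1-c_j\}.
$$
Finally, apply a selector with index $t$ to the first $r$ coordinates of $c$. Its output is the last constraint, which is always active.

**Sizes.** The table lookup uses at most $k/8$ code coordinates. The word and its selector use at most $5r\le k/4$, and the spare coordinates number $T\le k/8$. Each hidden layer needs at most $k/2+4r+h/16\le h$ units. Everything unused gets zero weights.

Scale the values of the lookup units by $1/h$ in the first layer and by $1/h^2$ in the second, and compensate wherever they are read. All hidden units then have norm at most $8$. The norms in each constraint sum to at most $h^3$.

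**The two claims.** For (a), give every coordinate its intended value. For (b), note that
$$
|\langle q,c-c(\sigma_{ab})\rangle|\le(h^3+1)\zeta\le\varepsilon.
$$
The other hypotheses of Lemma 12 also hold, so $|c_t-\sigma_i|\le1/4$. The last selector and the last constraint give $|c_t|\le(\log_2r+1)\zeta<1/2$. Hence $\sigma_i=0$. ∎

**The output layer.** Put $\eta=\zeta/(8h^3)=2^{-24r}/(16h^6)$. The choice of $r$ and the hypothesis on $p$ give
$$
\frac\Lambda{\gamma_2-\gamma_1}\ge2^{p/d}\ge\frac4\eta.
$$
Every output has the form $y_j=\gamma_1+\Lambda f_j/4$, where $f_j$ is an affine function of the features of norm at most $3$. The decoder therefore belongs to $\mathcal F_\Lambda$. At every margin $\gamma\in[\gamma_1,\gamma_2]$:

- an entry with $x[j]=1$ is correct if $f_j\ge\eta$, and is an error if $f_j<0$;
- an entry with $x[j]=0$ is correct if $f_j\le-1/2$, because $\Lambda\ge8$.

Let $B=\lfloor M/(2T+1)\rfloor$ and $B'=\lfloor\beta B/8\rfloor$. By taking $C_d$ large, we can make $B/k$ exceed any absolute constant.

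In each dimension at most $k$, there are vectors $\chi_1,\dots,\chi_B$ with entries $\pm1$ such that, for every real vector $F$,
$$
\langle\chi_j,F\rangle\le-\|F\|_\infty\quad\text{for at least }B/5\text{ indices }j.\tag{1}
$$
To see this, take a random sign vector. With probability at least $1/2$, a largest coordinate of $F$ contributes $-\|F\|_\infty$. Independently, with probability at least $1/2$, the other coordinates contribute a nonpositive amount. The inequality thus holds with probability at least $1/4$. Halfspaces have VC dimension at most $k+1$, so Proposition 2(a) gives (1).

The functions $f_j$ come in the following blocks.

1. *Check blocks.* For each constraint $F$, the $B$ functions $\xi_F+\langle\chi_j,F\rangle/(4h^3)$.
2. *Switch blocks.* For each constraint $F$, $B'$ copies of $2\eta-\xi_F$.
3. *Digit block, only for $d=1$.* For each $j\le n$, $B''=\lfloor B/(4n)\rfloor$ copies of each of the four functions $\eta\pm c_j$ and $\eta\pm(c_j-1)$.

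All remaining outputs use the constant function $1$. The input $x^{(i)}$ is $0$ on the switch blocks of the constraints that are inactive at address $i$, and is $1$ elsewhere. It does not depend on $\sigma$.

Of the four digit functions of $c_j$, at least one is always negative. At least two are negative if $c_j$ is farther than $\eta$ from $\{0,1\}$. If $c_j\in\{0,1\}$, three of them are at least $\eta$. Put $E=nB''$ if $d=1$ and $E=0$ otherwise. Every code then makes at least $E$ errors, and for $d=1$ it makes that many inside the digit block.

**A code with $E+B'\sigma_i$ errors.** Take the code of Lemma 13(a). Set $\xi_F=\eta$ for the active constraints that vanish, and $\xi_F=1$ for all others. Since $\|F\|_1\le2h^3$, every check function is at least $\eta$. All switch blocks are correct, except that of the last constraint when $\sigma_i=1$. The digit block contributes exactly $E$ errors.

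**Fewer than $E+B'$ errors force $\sigma_i=0$.** Consider any code with fewer than $E+B'$ errors, and any active constraint $F$. Its switch block consists of $B'$ identical units, so it is correct. This gives $\xi_F\le2\eta$.

Its check block has fewer than $B'\le B/5$ errors, so one of the indices in (1) is correct. Therefore
$$
\|F\|_\infty\le4h^3\xi_F\le\zeta.
$$
If $d=1$, then $\beta nB''\ge\beta B/8\ge B'$. Hence at most $\beta n$ coordinates of $c$ are farther than $\eta\le\varepsilon$ from $\{0,1\}$. Lemma 13(b) now gives $\sigma_i=0$.

The minimum number of errors is thus exactly $E+B'\sigma_i$. Theorem 10 follows with $l_0=E/M$ and $\Gamma=B'/M\ge1/(CT)$. ∎

## 6 Conclusion

We have determined, up to logarithmic factors, the worst-case generalization gap of the margin reconstruction loss under optimal codes, at every fixed depth. It depends on the bottleneck, the hidden part of the decoder and the precision. Any larger gap in a trained autoencoder is due to its encoder choosing suboptimal codes on new inputs. Removing that excess needs no further data, though we make no claim that optimal codes can be found efficiently.

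Our lower bound concerns guarantees that hold uniformly over decoders and, for $d\ge2$, the worst empirical risk minimizer. It does not rule out a specially designed learner with a smaller excess loss. For affine decoders the construction has positive training loss, and we do not know whether the exponent $3$ persists when the training set is reconstructed perfectly. The exact dependence on depth, and the rate when $p$ is below a constant multiple of $\log h$, also remain open.

## References

N. Alon. The number of polytopes, configurations and real matroids. *Mathematika*, 1986.

N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.

P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.

P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

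P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

A. Björner, M. Las Vergnas, B. Sturmfels, N. White and G. Ziegler. *Oriented Matroids*, 2nd edition. Cambridge University Press, 1999.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

M. S. Bucarelli, M. F. Larsen, C. Schwiegelshohn and M. B. Toftrup. On generalization bounds for projective clustering. arXiv:2310.09127, 2023.

A. Chakrabarti, G. Cormode and A. McGregor. Annotations in data streams. *ICALP*, 2009.

B.-E. Chérief-Abdellatif, Y. Shi, A. Doucet and B. Guedj. On PAC-Bayesian reconstruction guarantees for VAEs. *AISTATS*, 2022.

R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.

B. Epstein and R. Meir. Generalization bounds for unsupervised and semi-supervised learning with autoencoders. arXiv:1902.01449, 2019.

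F. Futami and M. Fujisawa. Information-theoretic generalization analysis for VQ-VAEs: a role of latent variables. *NeurIPS*, 2025.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

J. Goodman and R. Pollack. Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete & Computational Geometry*, 1986.

R. Gribonval, R. Jenatton, F. Bach, M. Kleinsteuber and M. Seibert. Sample complexity of dictionary learning and other matrix factorizations. *IEEE Trans. Inf. Theory*, 2015.

A. Maurer and M. Pontil. $K$-dimensional coding schemes in Hilbert spaces. *IEEE Trans. Inf. Theory*, 2010.

S. D. Mbacke, F. Clerc and P. Germain. Statistical guarantees for variational autoencoders using PAC-Bayesian theory. *NeurIPS*, 2023.

B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.

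S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *JMLR*, 2012.

M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.

N. Srebro, N. Alon and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NeurIPS*, 2004.

D. Vainsencher, S. Mannor and A. Bruckstein. The sample complexity of dictionary learning. *JMLR*, 2011.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
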